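\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{{\bf Remark}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\kl}{\mathbb{K}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\wS}{\widetilde{S}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\eps}{\epsilon}
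\newcommand{\darw}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{{\bf Efficient prediction and optimal design for subgraph counts under ego-centric sampling of networks with growing degrees}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article develops an efficiency theory for predicting the number of copies of a connected subgraph in a population network from an ego-centric node sample. The network has $N$ nodes, independent edges and expected degrees at most $d$, a class that contains every fixed graph of maximum degree $d$. The sampling fraction $p$ is bounded away from one and satisfies $pd\gg\log N$. A further density condition is used when the target subgraph has a cycle and the edge probabilities vanish. Under Bernoulli node sampling, we show that the local asymptotic minimax variance of any predictor is at least $\{(1-p)/p\}^2$ times the model variance of the count. A design unbiased estimator attains this bound when the edge probability matrix is approximately of low rank or has vanishing entries. If the variance is non-degenerate, it gives asymptotically exact intervals computed from the sample. In a Stochastic Block Model satisfying our conditions, these intervals are shorter than the Horvitz--Thompson intervals of Mandal and Chatterjee by a factor of order at least $\sqrt{pd}$. We also determine the minimax risk over all graphs of maximum degree $d$, including its constant, in variational form. For block models and $p\to0$, we find the optimal variance over {\it all adaptive designs}, including snowball and random walk sampling, and show that a two-stage design comes arbitrarily close to it. The efficiency result for Bernoulli sampling is extended to the clustering coefficient.
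\end{abstract}

\section{Introduction}

Surveys and crawls of large networks commonly select some nodes, called egos, and record all of their ties. Population summaries such as subgraph counts and the clustering coefficient must then be inferred from these partial data (cf. \cite{frank}, \cite{hg}). The distribution theory for this problem has been built around the Horvitz--Thompson (HT) estimator. \cite{bdm} characterized its consistency and asymptotic normality when only the subgraph induced by the sampled nodes is seen. \cite{mc} considered both induced and ego-centric samples from a sparse Stochastic Block Model (SBM). They obtained Gaussian and Poisson based limit laws in a joint model and design based framework, and used them to predict the realized population count. Their intervals depend on the SBM parameters and the sparsity level, and they point out that the version with estimated parameters has no coverage guarantee. \cite{kw} showed that HT weighting can be suboptimal for ego-centric samples, and found the order of the minimax risk for cliques and for motifs with at most four vertices. Another line of work imputes the unobserved part of the adjacency matrix (cf. \cite{wlz}, \cite{cl}, \cite{sz}).

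These works leave three questions open. How short can a valid interval be? Can the shortest interval be computed without knowing the model? Would a link-tracing design do better with the same number of egos? We answer them in the regime where an ego of degree $d$ has many other egos among its neighbours.

Let the population network have adjacency matrix $Y$, with independent entries $Y_{ij}\sim\text{Bernoulli}(P_{ij})$, $i<j$. We assume that the entries of $P$ are at most $q$ and its row sums are at most $d$. Each node is sampled with probability $p$, and the rows of $Y$ at the sampled nodes are observed. Let $H$ be a fixed connected simple graph with $R\geq2$ vertices and $T$ edges, and let $S_N(H)$ be its number of labelled copies in the population. The central quantity of this article is
\begin{equation}\label{VN}
V_N(P)=\Big(\frac{1-p}{p}\Big)^2\,\Var_P\big(S_N(H)\big).
\end{equation}
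All results require $\limsup p<1$, $pd/\log N\to\infty$ and the density condition \ref{A3}. The last condition is automatic if $H$ is a tree or if $q=1$. Variances are identified up to $o(\nu_N^2)$, where $\nu_N^2$, defined in \eqref{scale}, is the order of the largest value of $V_N(P)$ over the class.

\subsection{Overview of the efficiency results}

We construct an estimator $\wS_N(H)$ which is exactly design unbiased for every population network. Theorem \ref{thm-clt} gives a Gaussian approximation for its error and a sample based variance estimate. No block structure is assumed. Theorem \ref{thm-eff} shows that no estimator, biased or not, can improve on the variance $V_N(P)$ uniformly over a shrinking neighbourhood of $P$. It also shows that $\wS_N(H)$ attains this variance if $P$ is approximately of low rank or if $q\to0$.

Consider the setting of \cite{mc}, where edge probabilities are of order $N^{-\beta}$ and $p$ is of order $N^{-\alpha}$. Our conditions then reduce to
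\begin{equation}\label{region}
\alpha+m_2(H)\beta<1,\qquad m_2(H)=\max\Big\{1,\ \max_{3\leq t\leq R}\frac{m(t:H)-1}{t-2}\Big\},
\end{equation}
where $m(t:H)$ is the largest number of edges spanned by $t$ vertices of $H$. In this region the HT estimator has relative error of order at least $N^{-(1-\alpha)/2}$. The efficient relative error is of order $N^{-(1-\alpha)+\beta/2}$ (Corollary \ref{cor-sbm}). Thus $n$ egos from a dense network give an error of order $1/n$ instead of $1/\sqrt n$. For $\beta>0$, the efficient interval has a closed form and needs neither community detection nor the value of $\beta$.

Theorem \ref{thm-minimax} is a global result. For every $H$, the minimax mean squared error over {\it fixed} graphs of maximum degree $d$ is $(1+o(1))\max_PV_N(P)$, where $P$ ranges over the class with $q=1$.

\subsection{Overview of the results on optimal designs and the clustering coefficient}

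Theorem \ref{thm-design} lets each new ego depend in any way on the rows seen so far. For block models and $p\to0$, the optimal local minimax variance with a budget of $Np$ egos is the value of an explicit allocation problem, \eqref{Vstar}. A small pilot sample followed by independent sampling with unequal probabilities comes arbitrarily close to this value. Hence, in this regime, following links gives no further first order gain. Theorem \ref{thm-cc} gives an efficient interval for the clustering coefficient under Bernoulli sampling, subject to the conditions of Theorem \ref{thm-eff}(a) and non-degeneracy.

All of our lower bounds come from one construction. We give each node a small unknown effect on its log-odds of forming edges. If the effects of the unsampled nodes are raised and those of the egos are lowered by the same amount, the ties between the two groups keep their distribution. The population count changes, and essentially the only evidence of the change lies in the ties {\it among egos}. In the proof, the direction of this shift is chosen after the data are seen. This is what allows us to cover adaptive designs.

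Several ingredients come from earlier work. For cliques, the first term of our estimator is the one that \cite{kw} use when $p>1/d$. The idea of cancelling covariances by negative weights, and the resulting order of the variance for $q=1$, are theirs. The second term is a difference correction of the kind used in model assisted survey sampling \citep{ssw}. Lemma \ref{lem-count} adapts the counting lemma of graph limit theory \citep{lovasz}. The perturbed networks resemble the popularity adjusted block models of \cite{sc}, and the lower bound follows the Bayesian route to local minimax theorems \citep{vdv}. It uses the fact that link-tracing does not alter the likelihood \citep{tf}. For population totals, the analogues of \eqref{VN} and \eqref{Vstar} are due to \cite{gj} and \cite{neyman}. For experiments on independent units, \cite{armstrong} proved an efficiency bound over adaptive designs. We know of no earlier efficiency bound or optimal design theorem with exact constants for subgraph counts under ego-centric sampling.

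Section \ref{sec-model} describes the networks, the sampling schemes and the estimator. Section \ref{sec-main} states the results, and Section \ref{sec-num} evaluates the bound in an example. Proofs are in the Appendix.

\section{The population network, the sampling schemes and the estimator}\label{sec-model}

The quantities $p$, $d$, $q$ and $P$ depend on $N$, and limits are taken as $N\to\infty$. Let $0<q\leq1$ and $0<d\leq Nq$, and put $M=d/q$. Let $\Pc_N$ be the compact convex set of symmetric $N\times N$ matrices with zero diagonal, entries in $[0,q]$ and row sums at most $d$. We assume the following.
\begin{enumerate}[label={(A.\arabic*)}]
\item\label{A1} The variables $Y_{ij}=Y_{ji}$, $i<j$, are independent Bernoulli$(P_{ij})$, with $P\in\Pc_N$, and $Y_{ii}=0$.
\item\label{A2} $\limsup p<1$ and $\ell_N=pd/\log N\to\infty$.
\item\label{A3} $(pM)^{t-2}q^{m(t:H)-1}\to\infty$ for $t=3,\ldots,R$.
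\end{enumerate}
If $q=1$, then $P$ may be the adjacency matrix of any graph with maximum degree at most $d$, and the framework is purely design based. A sparse SBM corresponds to $d=Nq$. Assumption \ref{A3} follows from \ref{A2} when $q=1$ or $H$ is a tree.

Take $V(H)=[R]=\{1,\ldots,R\}$, and let $[N]_R$ be the set of vectors in $[N]^R$ with distinct components. For a symmetric matrix $A$, write
$$A(\sbb)=\prod_{\{a,b\}\in E(H)}A_{s_as_b},\qquad S(A)=\sum_{\sbb\in[N]_R}A(\sbb),$$
so that $S_N(H)=S(Y)$. The sensitivity of the count to the pair $\{i,j\}$ is measured by
\begin{equation}\label{gdef}
g^A_{ij}=\sum_{(a,b):\,\{a,b\}\in E(H)}\ \sum_{\sbb\in[N]^R:\ s_a=i,\ s_b=j}\ \prod_{\{a',b'\}\in E(H)\setminus\{\{a,b\}\}}A_{s_{a'}s_{b'}},
\end{equation}
where the first sum is over ordered pairs. Restricting the second sum to $[N]_R$ gives $D_{ij}(A)=\partial S(A)/\partial A_{ij}$. Define
\begin{equation}\label{scale}
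v_{ij}(A)=A_{ij}(1-A_{ij})(g^A_{ij})^2,\qquad \gamma=M^{R-2}q^{T-1},\qquad \nu_N=\gamma\sqrt{Nd}/p .
\end{equation}
Lemma \ref{lem-overlap} shows that $V_N(P)=\{(1-p)/p\}^2\sum_{i<j}v_{ij}(P)+o(\nu_N^2)=O(\nu_N^2)$.

\medskip\noindent{\bf Sampling schemes.} A {\it design} selects nodes one at a time and observes the row of $Y$ at each selected node. The next node, and the decision to stop, may depend on the rows already seen and on auxiliary randomness independent of $Y$. The final set of egos is $\Sc$, and $W_i=\mathbf 1(i\in\Sc)$. An {\it estimator} is any function of the observed rows and the auxiliary randomness. In the {\it Bernoulli scheme}, the $W_i$ are i.i.d. Bernoulli$(p)$ and independent of $Y$. Our estimator has two versions.
\begin{enumerate}
\item[(I)] {\it Without a pilot.} This version requires $d=o(N)$. Use the Bernoulli scheme, and set $p_i=p$ for all $i$ and $B=0$.
\item[(II)] {\it With a pilot.} Draw two independent Bernoulli$(p_*)$ samples $\Sc_1,\Sc_2$, with $p_*=p\,\ell_N^{-1/2}$. Form the observable matrix
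$$Q_{ij}=p_*^{-2}\sum_{a\in\Sc_1}\sum_{b\in\Sc_2}Y_{ia}Y_{ab}Y_{bj},$$
and let $\widehat P$ be the real symmetric cube root of $(Q+Q^\top)/2$. With $\|\cdot\|$ denoting the operator norm, put
$$\Bc=\big\{A\in\Pc_N:\ \|A-\widehat P\|\leq d\,\ell_N^{-1/13}\big\}.$$
Choose $B\in\Bc$ as a function of the pilot data, and take $B=0$ if $\Bc$ is empty. The {\it least norm fit} is the element of $\Bc$ with the smallest Frobenius norm. Then select each node $i\notin\Sc_1\cup\Sc_2$ independently with a probability $p_i\in[\kappa p,1]$, which may depend on the pilot data. Here $\kappa\in(0,1)$ is fixed. Set $p_i=1$ for the pilot nodes.
\end{enumerate}
If in (II) we take $p_i=p'$ outside the pilot, where $(1-p_*)^2(1-p')=1-p$, then the whole sample follows the Bernoulli scheme. Conversely, an existing Bernoulli sample can be split in this way by auxiliary randomization. This is what we mean by using (II) under the Bernoulli scheme.

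\medskip\noindent{\bf The estimator.} Write $\xi_i=W_i/p_i$, $\eta_i=\xi_i-1$ and $r_i=1/p_i-1$. Let $\mathcal I(H)$ be the collection of independent vertex sets of $H$, including the empty set. Define
\begin{equation}\label{est}
\begin{aligned}
w(\sbb)&=\sum_{I\in\mathcal I(H)}\ \prod_{a\in I}(1-\xi_{s_a})\prod_{a\notin I}\xi_{s_a},\\
\wS_N(H)&=\sum_{\sbb\in[N]_R}w(\sbb)Y(\sbb)+\sum_{i<j}\eta_i\eta_jB_{ij}g^B_{ij}.
\end{aligned}
\end{equation}
The weight $w(\sbb)$ is zero unless the sampled positions form a vertex cover of $H$, and in that case $Y(\sbb)$ is observed. Let $\widehat D_{ij}$ be obtained from $D_{ij}(Y)$ by multiplying the term indexed by $(a,b,\sbb)$ by $\prod_{c\neq a,b}\xi_{s_c}$. The variance estimate is
\begin{equation}\label{varest}
\hs_N^2=\sum_{i<j}\xi_i\xi_jr_ir_j\widehat\Delta_{ij}^2,\qquad \widehat\Delta_{ij}=Y_{ij}\widehat D_{ij}-B_{ij}g^B_{ij}.
\end{equation}
Version (I) does not use $d$ or $q$. Version (II) treats these two upper bounds as known.

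\section{Theoretical results}\label{sec-main}

The variance of the prediction error, given the pilot data, is approximately
\begin{equation}\label{sigma}
\sigma_N^2=\sum_{i<j}r_ir_j\Big\{v_{ij}(P)+\big(P_{ij}g^P_{ij}-B_{ij}g^B_{ij}\big)^2\Big\}.
\end{equation}
Throughout, $Z\sim N(0,1)$.

\begin{theorem}[Validity without a structural model]\label{thm-clt}
Suppose that \ref{A1}--\ref{A3} hold. Use version (II), or version (I) if $d=o(N)$.
\begin{enumerate}
\item[(a)] $\E(\wS_N(H)\mid Y)=S_N(H)$.
\item[(b)] $\E(\wS_N(H)-S_N(H))^2=\E\sigma_N^2+o(\nu_N^2)=O(\nu_N^2)$, and $\hs_N=\sigma_N+o_P(\nu_N)$.
\item[(c)] For all $x,\delta>0$,
$$\liminf\pr\big(|\wS_N(H)-S_N(H)|\leq x\hs_N+\delta\nu_N\big)\geq\pr(|Z|\leq x).$$
If $\nu_N/\sigma_N=O_P(1)$, then $(\wS_N(H)-S_N(H))/\hs_N\darw N(0,1)$. This condition holds under the Bernoulli scheme if $\liminf V_N(P)/\nu_N^2>0$. In version (I) it also holds if $\liminf S(P)/(Nd\gamma)>0$.
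\end{enumerate}
\end{theorem}

For example, take any fixed graphs with maximum degree $d=o(N)$ and at least a constant multiple of $Nd^{R-1}$ copies of $H$. Under \ref{A2}, the usual normal interval based on version (I) has asymptotically exact coverage.

To describe optimality, fix $\eps_N\to0$ with $\eps_N^2\ell_N\to\infty$. For $P^0\in\Pc_N$, define the neighbourhood
$$\Uc_N(P^0)=\big\{P\in\Pc_N:\ |P_{ij}-P^0_{ij}|\leq\eps_NP^0_{ij}\ \text{for all }i,j\big\}.$$
For a given design, we call a sequence $V\geq0$ an {\it information bound at $P^0$} if, for all estimators $\check S_N$ and all $x>0$,
\begin{equation}\label{lb}
\begin{aligned}
\inf_{P\in\Uc_N(P^0)}\pr_P\big(|\check S_N-S_N(H)|\leq x\nu_N\big)&\leq\pr\big(V^{1/2}|Z|\leq x\nu_N\big)+o(1),\\
\sup_{P\in\Uc_N(P^0)}\E_P\big(\check S_N-S_N(H)\big)^2&\geq V-o(\nu_N^2).
\end{aligned}
\end{equation}
Both the design and the estimator may use full knowledge of $P^0$.

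We say that a sequence $P\in\Pc_N$ is {\it approximately of low rank} if, for each $\delta>0$, there are matrices $A_N$ of rank $O(N/d)$ with $\limsup\|P-A_N\|_F^2/(Nd)\leq\delta$. Block models with $O(N/d)$ classes have this property. So does every sequence with $q\to0$, on taking $A_N=0$.

\begin{theorem}[The efficiency bound]\label{thm-eff}
Suppose that \ref{A1}--\ref{A3} hold and that the Bernoulli scheme is used.
\begin{enumerate}
\item[(a)] Assume either that $q\to0$ and version (I) is used, or that $P$ is approximately of low rank and version (II) is used with the least norm fit. Then
$$\hs_N^2=V_N(P)+o_P(\nu_N^2),\qquad \E(\wS_N(H)-S_N(H))^2=V_N(P)+o(\nu_N^2).$$
\item[(b)] For every sequence $P^0\in\Pc_N$, $V_N(P^0)$ is an information bound at $P^0$.
\end{enumerate}
\end{theorem}

If $P^0$ is approximately of low rank, so is every sequence $P\in\Uc_N(P^0)$. Also $V_N(P)=V_N(P^0)+o(\nu_N^2)$ for such $P$. Hence the two parts match over the whole neighbourhood.

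The first line of \eqref{lb} also applies to the midpoint of an interval. Suppose that $\liminf V_N(P^0)/\nu_N^2>0$, and that an interval has asymptotic coverage $\pr(|Z|\leq x)$ uniformly on $\Uc_N(P^0)$. Then, for any $x'<x$, its length cannot be at most $2x'V_N(P^0)^{1/2}$ with probability tending to one uniformly on $\Uc_N(P^0)$. In this sense the interval $\wS_N(H)\pm x\hs_N$ is the shortest possible in the setting of part (a).

\begin{cor}[Sparse SBM]\label{cor-sbm}
Consider an SBM with a fixed number of classes whose proportions have positive limits. Suppose that its class-wise edge probabilities satisfy $N^\beta\pi_{N,k,l}\to c_{k,l}<\infty$, with $c_{k,k}>0$ for some $k$, and with all $c_{k,l}<1$ if $\beta=0$. Use the Bernoulli scheme with $p=cN^{-\alpha}$, where $c<1$ if $\alpha=0$, and assume \eqref{region}. Use version (I) if $\beta>0$. If $\beta=0$, use the least norm fit with $q=1$ and $d=N$. Then
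$$\frac{\wS_N(H)-S_N(H)}{\hs_N}\darw N(0,1),\qquad \frac{\hs_N^2}{V_N(P)}\stackrel{P}{\rightarrow}1,$$
and $V_N(P)^{1/2}/\E S_N(H)$ is of exact order $N^{-(1-\alpha)+\beta/2}$. The mean squared error of the HT estimator, induced or ego-centric, is at least a positive constant times $N^{1-\alpha-\beta}V_N(P)$.
\end{cor}

\begin{theorem}[Exact asymptotic minimax risk]\label{thm-minimax}
Under \ref{A1}--\ref{A3} and the Bernoulli scheme,
$$\inf_{\check S_N}\ \sup_{P\in\Pc_N}\E_P\big(\check S_N-S_N(H)\big)^2=(1+o(1))\max_{P\in\Pc_N}V_N(P).$$
The right side is of exact order $\nu_N^2$, and it is attained by \eqref{est} with a suitable $B\in\Bc$. If $q=1$, the statement remains true when the supremum on the left is restricted to fixed graphs of maximum degree at most $d$.
\end{theorem}

For instance, let $q=1$ and $d\leq(N-1)/2$. By concavity, the minimax risk for the number of edges is
$$(1+o(1))\Big(\frac{1-p}{p}\Big)^2\,\frac{Nd}{2}\Big(1-\frac{d}{N}\Big).$$

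\begin{rem}[Scope]
The neighbourhood of an SBM contains matrices that are not block constant. Theorem \ref{thm-eff}(b) therefore does not constrain a statistician who knows that the SBM holds exactly. The region \eqref{region} is smaller than the Gaussian region of \cite{mc}, and we make no claim outside it. Some condition like $pd\to\infty$ is needed to improve on the HT rate, since for edges and $pd\leq1$ the HT estimator is minimax rate optimal \citep{kw}. Finally, if $\sigma_N=o_P(\nu_N)$, as can happen when only a few nodes have degree near $d$, then Theorem \ref{thm-clt} gives only a conservative interval.
\end{rem}

\subsection{Optimality among all adaptive designs}

Call $P^0\in\Pc_N$ a {\it block sequence} if the nodes are divided into $O(N/d)$ classes, $P^0_{ij}$ depends only on the classes of $i\neq j$, and each class has non-zero edge probability with a bounded number of classes. Any SBM with a fixed number of classes is an example. A design has {\it budget} $Np$ if $\pr_P(|\Sc|>(1+\delta)Np)\to0$ for each $\delta>0$, uniformly on $\Uc_N(P^0)$. For $\pb\in(0,1]^N$, define
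\begin{equation}\label{Vstar}
\Vc(A,\pb)=\sum_{i<j}v_{ij}(A)\Big(\frac1{p_i}-1\Big)\Big(\frac1{p_j}-1\Big),\qquad
V_N^\star(A)=\inf\Big\{\Vc(A,\pb):\ \sum_ip_i\leq Np\Big\}.
\end{equation}

\begin{theorem}[Optimal design]\label{thm-design}
Suppose that \ref{A1}--\ref{A3} hold, that $p\to0$ and that $P^0$ is a block sequence.
\begin{enumerate}
\item[(a)] For every design with budget $Np$, $V_N^\star(P^0)$ is an information bound at $P^0$.
\item[(b)] Use version (II) with the least norm fit. Outside the pilot, use probabilities that minimize $\Vc(B,\pb)$ subject to $\kappa p\leq p_i\leq1$ and $\sum_ip_i\leq Np$. This design has budget $Np$ and does not use $P^0$. For every sequence $P\in\Uc_N(P^0)$,
$$\E_P(\wS_N(H)-S_N(H))^2\leq(1-\kappa)^{-2}V_N^\star(P^0)+o(\nu_N^2),$$
and the same bound holds for $\hs_N^2$ with $o_P(\nu_N^2)$ in place of $o(\nu_N^2)$.
\end{enumerate}
\end{theorem}

\begin{rem}[A square root rule]
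Suppose that $v_{ij}=a_ia_j$, with all $a_i$ of the same order. For probabilities $p_i$ of order $p\to0$, the objective is $(1+o(1))(\sum_ia_i/p_i)^2/2$. The leading term is minimized by $p_i\propto\sqrt{a_i}$, while $p_i\propto a_i$ gives the same value as equal probabilities. For the edge count in a sparse rank one model, $a_i$ is asymptotically proportional to the expected degree. Sampling in proportion to expected degree then gains nothing.
\end{rem}

\subsection{Efficient prediction of the clustering coefficient}

Subscripts $\triangle$ and $\wedge$ refer to the triangle $\kl_3$ and the wedge $\kl_{1,2}$. Put $\Gamma(A)=S_\triangle(A)/S_\wedge(A)$, where a ratio with zero denominator is read as zero. The clustering coefficient is $\Gamma_N=\Gamma(Y)$. Define
\begin{align*}
\widetilde\Gamma_N&=\frac{\wS_N(\kl_3)}{\wS_N(\kl_{1,2})},&
\hs_{\Gamma}^2&=\frac{\sum_{i<j}\xi_i\xi_jr_ir_j\big(\widehat\Delta_{\triangle,ij}-\widetilde\Gamma_N\widehat\Delta_{\wedge,ij}\big)^2}{\wS_N(\kl_{1,2})^2},\\
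g^P_{\Gamma}&=\frac{g^P_\triangle-\Gamma(P)g^P_\wedge}{S_\wedge(P)},&
V_\Gamma(P)&=\Big(\frac{1-p}{p}\Big)^2\sum_{i<j}P_{ij}(1-P_{ij})\big(g^P_{\Gamma,ij}\big)^2,
\end{align*}
and let $\nu_\Gamma=q/(p\sqrt{Nd})$.

\begin{theorem}[Clustering coefficient]\label{thm-cc}
Suppose that the conditions of Theorem \ref{thm-eff}(a) hold for $H=\kl_3$. Assume also that $\liminf S_\wedge(P)/(Nd^2)>0$ and $\liminf V_\Gamma(P)/\nu_\Gamma^2>0$. Then
$$(\widetilde\Gamma_N-\Gamma_N)/\hs_\Gamma\darw N(0,1),\qquad \hs_\Gamma^2/V_\Gamma(P)\stackrel{P}{\rightarrow}1.$$
Moreover, $V_\Gamma(P)$ is an information bound at $P$, with $\Gamma_N$ and $\nu_\Gamma$ replacing $S_N(H)$ and $\nu_N$ in \eqref{lb}. The hypotheses hold in the SBM of Corollary \ref{cor-sbm} when $\alpha+2\beta<1$.
\end{theorem}

\section{A numerical comparison}\label{sec-num}

Table \ref{tab} evaluates the bound in setting (S.1) of \cite{mc}. It has $N=20000$, two equal classes and $(\pi_{11},\pi_{12},\pi_{22})=(0.20,0.05,0.10)$. The HT entries are their reported ego-centric lengths with known parameters. The efficient entries are leading order values computed from Appendix \ref{app-E}. They are not simulation results, and the omitted terms need not be negligible at these sample sizes.

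\begin{table}[ht]\centering\small
\caption{Lengths of 95\% prediction intervals for $N^{-R}S_N(H)$ and $\Gamma_N$.}\label{tab}
\begin{tabular}{llcccc}\toprule
$p$ & Method & Edge & Wedge & Triangle & $\Gamma_N$\\\midrule
0.01 & HT & 0.0283 & 0.0033 & 0.00093 & 0.0482\\
& Efficient & 0.0081 & 0.0017 & 0.00037 & 0.0159\\
0.05 & HT & 0.0121 & 0.0015 & 0.00041 & 0.0195\\
& Efficient & 0.0015 & 0.00033 & 0.00007 & 0.0031\\\bottomrule
\end{tabular}
\end{table}

\section*{Conclusion}

Under \ref{A1}--\ref{A3}, the worst case precision of an ego-centric sample is governed by $Ndp^2$, the order of the largest possible expected number of ties among egos. We have found the exact constant under Bernoulli sampling, both globally and at approximately low rank models. For block models with $p\to0$, we have also found it over all adaptive designs. The exact constants remain open when $pd$ is bounded, and for subgraphs with cycles when \ref{A3} fails.

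\appendix
\section*{Appendix}

\section{Notation and definitions}

We write $\nu=\nu_N$, $\eps=\eps_N$, $r=(1-p)/p$ and $\wS=\wS_N(H)$. A sum with no stated range is over the pairs $i<j$. The letter $C$ denotes constants that do not depend on $N$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, the entrywise product is $\circ$, and $d_{BL}$ is the bounded Lipschitz distance between laws. ``With high probability'' means with probability tending to one. Estimates proved along every sequence $P\in\Pc_N$ hold uniformly over $\Pc_N$.

Since $N\geq M\geq d$, Assumption \ref{A2} implies that $M$, $Np$ and $Ndp^2$ all diverge. By the Chernoff bound, all degrees of $Y$ are at most $2d$ with high probability.

Let $\Fc_0$ be generated by the pilot sets and their rows; it is trivial in version (I). Let $\Fc_1$ be generated by $\Fc_0$ and $Y$. Given $\Fc_1$, the $\eta_i$ are independent and centered, with $\E(\eta_i^2\mid\Fc_1)=r_i\leq C/p$ and $\E(\eta_i^4\mid\Fc_1)\leq C/p^3$. On the pilot, $\eta_i=r_i=0$. Given $\Fc_0$, the $Y_{ij}$ with both nodes outside the pilot are independent Bernoulli$(P_{ij})$.

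\section{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm-clt}]
{\it Step 1: expansion.} Substituting $\xi=1+\eta$ in \eqref{est} gives
$$w(\sbb)=\sum_{U\subseteq[R]}\chi(U)\prod_{a\in U}\eta_{s_a},\qquad \chi(U)=\sum_{I\in\mathcal I(H),\,I\subseteq U}(-1)^{|I|}.$$
Here $\chi(\emptyset)=1$. Also $\chi(U)=0$ if $U$ is a single vertex or a non-adjacent pair, and $\chi(U)=-1$ if $U$ is an edge. Put $\Delta_{ij}=Y_{ij}g^P_{ij}-B_{ij}g^B_{ij}$. Then
\begin{equation}\label{decomp}
\wS-S(Y)=L-\sum\eta_i\eta_jY_{ij}\big(D_{ij}(Y)-g^P_{ij}\big)+L',\qquad L=-\sum\eta_i\eta_j\Delta_{ij},
\end{equation}
where $L'$ collects the terms with $|U|\geq3$. Each term has mean zero given $\Fc_1$, which proves (a).

By Lemma \ref{lem-overlap}(c), the middle term has second moment $p^{-2}o(Nd\gamma^2)=o(\nu^2)$. Two terms of $L'$ are conditionally uncorrelated unless they involve the same $\eta$'s. In that case their vectors $\sbb,\sbb'$ share $t\geq3$ nodes, and the conditional covariance is at most $Cp^{-t}Y(\sbb)Y(\sbb')$ in absolute value. Lemma \ref{lem-overlap}(a) gives $\E L'^2\leq C\sum_{t\geq3}p^{-t}O_t=o(\nu^2)$.

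{\it Step 2: the variance of $L$.} Let $\bar\sigma^2=\E(L^2\mid\Fc_1)=\sum r_ir_j\Delta_{ij}^2$. Then $\E(\bar\sigma^2\mid\Fc_0)=\sigma_N^2$. By Lemma \ref{lem-count}(a), $|\Delta_{ij}|\leq C\gamma(Y_{ij}+B_{ij})$, so $\sigma_N^2\leq C\nu^2$ always. This proves the first claim of (b). Also, $\Var(\bar\sigma^2\mid\Fc_0)\leq Cp^{-4}\gamma^4Nd=o(\nu^4)$. Hence $\bar\sigma^2=\sigma_N^2+o_P(\nu^2)$.

{\it Step 3: normal approximation.} Work on the event that all degrees are at most $2d$. There $\sum_j|\Delta_{ij}|^k\leq C\gamma^kd$ for all $i$ and $k=1,2,4$. We claim that
\begin{equation}\label{opsmall}
\|\Delta\|^2=o_P(Nd\gamma^2).
\end{equation}
In version (I), this follows from $\|\Delta\|\leq C\gamma d$ and $d=o(N)$. In version (II), write $\Delta=(Y-B)\circ g^P+B\circ(g^P-g^B)$. By Lemmas \ref{lem-count}(b) and \ref{lem-pilot}, the first matrix has operator norm $o_P(\gamma d)$. By Lemmas \ref{lem-count}(c) and \ref{lem-pilot}, the second has squared Frobenius norm $o_P(Nd\gamma^2)$. As $d\leq N$, the claim follows.

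Apply Theorem \ref{thm-dj} given $\Fc_1$. Its first two sums are at most
\begin{equation}\label{fourth}
C\gamma^4\big(Ndp^{-6}+Nd^2p^{-5}\big)=C\nu^4\Big(\frac1{Ndp^2}+\frac1{Np}\Big)=o(\nu^4).
\end{equation}
Let $A_{ij}=(r_ir_j)^{1/2}\Delta_{ij}$. The third sum equals $\operatorname{tr}A^4$ minus the terms with a repeated index. Those terms are non-negative and total at most $2\sum_i(A^2)_{ii}^2\leq2\operatorname{tr}A^4$. So the third sum is bounded in absolute value by
$$\operatorname{tr}A^4\leq\|A\|^2\|A\|_F^2\leq Cp^{-4}\|\Delta\|^2Nd\gamma^2=o_P(\nu^4).$$
It follows that the $d_{BL}$ distance between the conditional law of $L/\nu$ and $N(0,\bar\sigma^2/\nu^2)$ tends to zero in probability. Indeed, take any sequence of realizations on which the three sums are $o(\nu^4)$ and $\bar\sigma/\nu$ converges. Theorem \ref{thm-dj} applies if the limit is positive, and Chebyshev's inequality applies otherwise.

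{\it Step 4: studentization.} Let $\tilde\sigma^2=\sum\xi_i\xi_jr_ir_j\Delta_{ij}^2$. Given $\Fc_1$, it has mean $\bar\sigma^2$ and variance at most \eqref{fourth} on the event of Step 3. By the triangle inequality,
$$(\hs_N-\tilde\sigma)^2\leq\sum\xi_i\xi_jr_ir_jY_{ij}\big(\widehat D_{ij}-g^P_{ij}\big)^2 .$$
Since $\widehat D_{ij}$ does not involve $\xi_i$ or $\xi_j$, Lemma \ref{lem-overlap}(c) shows that the right side has mean $o(\nu^2)$. This completes (b).

Consequently, the law of $(\wS-S(Y),\hs_N)/\nu$ is within $o(1)$, in $d_{BL}$, of the law of $(\sigma_NZ,\sigma_N)/\nu$, with $Z$ independent of $\sigma_N$. As $\sigma_N/\nu$ is bounded, both limit statements in (c) follow by passing to weakly convergent subsequences.

It remains to check the two sufficient conditions. Under the Bernoulli scheme, $p-2p_*\leq p'\leq p$, so $r_i=(1+o(1))r$ outside the pilot. The pilot has $o_P(N)$ nodes, and $\sum_jv_{ij}(P)\leq Cd\gamma^2$ for each $i$. By Lemma \ref{lem-overlap}(b),
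\begin{equation}\label{bern}
\sum r_ir_jv_{ij}(P)=V_N(P)+o_P(\nu^2),
\end{equation}
which gives the first condition. In version (I), $\sigma_N^2=r^2\sum P_{ij}(g^P_{ij})^2$. Moreover, $\sum P_{ij}g^P_{ij}\geq\sum P_{ij}D_{ij}(P)=TS(P)$. The Cauchy--Schwarz inequality gives $\sigma_N^2\geq r^2S(P)^2/(Nd)$, which yields the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-eff}(a)]
By \eqref{bern}, Theorem \ref{thm-clt}(b) and the bound $\sigma_N^2\leq C\nu^2$, it suffices to show that
\begin{equation}\label{excess}
\sum\big(P_{ij}g^P_{ij}-B_{ij}g^B_{ij}\big)^2=o_P(Nd\gamma^2).
\end{equation}
In version (I), the left side is at most $CqNd\gamma^2$. In version (II), it is at most $C\gamma^2\|P-B\|_F^2+2\sum B_{ij}(g^P_{ij}-g^B_{ij})^2$, and Lemmas \ref{lem-count}(c) and \ref{lem-pilot} apply.
\end{proof}

The lower bounds follow from the next proposition, which we state for a general summary $\Theta(Y)$. Fix $P^0\in\Pc_N$ and a symmetric matrix $g$ with $|g_{ij}|\leq C_0\gamma$. Assume the following.
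\begin{enumerate}
\item[(L1)] If $P_{ij}=(1+o(1))P^0_{ij}$ uniformly in $i,j$, then $\Theta$ is continuously differentiable at $P$, and $\partial\Theta(P)/\partial P_{ij}=g_{ij}+o(\gamma)$ uniformly in $i\neq j$.
\item[(L2)] $\Theta(Y)=\Theta(P)+\sum g_{ij}(Y_{ij}-P_{ij})+o_P(\nu)$, uniformly over $P\in\Uc_N(P^0)$.
\end{enumerate}
By Lemmas \ref{lem-count}(a) and \ref{lem-overlap}(b), both hold for $\Theta=S$ and $g=g^{P^0}$.

Let $z_i\in[K]$ be fixed labels with no empty class, where $K=O(Np)$. Call classes $k,l$ {\it linked} if $P^0_{ij}>0$ for some $i,j$ with these labels. Assume that each class is linked to a bounded number of classes. Let $\rho_1,\ldots,\rho_K\in[0,C/p]$ be functions of the data, and define the symmetric matrix
$$h_{ij}=\begin{cases}-\rho_{z_i}\rho_{z_j}&\text{if }i,j\in\Sc,\\ \rho_{z_i}&\text{if }i\in\Sc,\ j\notin\Sc,\\ \rho_{z_i}\rho_{z_j}+\rho_{z_i}+\rho_{z_j}&\text{if }i,j\notin\Sc.\end{cases}$$
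Write $\sum_{\rm o}$ for the sum over pairs meeting $\Sc$, and $\sum_{\rm u}$ for the sum over the other pairs. With $v_{ij}=P^0_{ij}(1-P^0_{ij})g_{ij}^2$, set
$$J_1=\sum\nolimits_{\rm o}v_{ij}h_{ij}^2,\qquad J_2=\sum\nolimits_{\rm u}v_{ij}h_{ij},\qquad J_3=\sum\nolimits_{\rm u}v_{ij}.$$

\begin{prop}\label{prop-lb}
Let $0\leq V=O(\nu^2)$ be non-random, and consider any design. Suppose that with high probability, uniformly over $\Uc_N(P^0)$,
\begin{equation}\label{hyp}
|\Sc|\leq2Np,\qquad \gamma^2\sum\nolimits_{\rm o}P^0_{ij}h_{ij}^2\leq C\nu^2,\qquad 2J_2-J_1+J_3\geq V-o(\nu^2).
\end{equation}
Then \eqref{lb} holds with $\Theta(Y)$ in place of $S_N(H)$. Also, the largest mean squared error of any estimator over fixed graphs of maximum degree at most $d$ is at least $V-o(\nu^2)$.
\end{prop}

\begin{proof}
{\it Step 1: the prior.} Let $\ub$ be a vector of independent standard normal variables. Its coordinates are $\theta_{kl}$ for each ordered pair of linked classes, $\zeta_{il}$ for each node $i$ and each class $l$ linked to $z_i$, and one dummy coordinate. Put $\tau=\eps/(32C_0\sqrt{\log N})$ and $P^1=(1-\eps/2)P^0$. For $i\neq j$ in linked classes, define
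$$P_{ij}(\ub)=\frac{P^1_{ij}e^{\psi_{ij}(\ub)}}{1-P^1_{ij}+P^1_{ij}e^{\psi_{ij}(\ub)}},\qquad
\psi_{ij}(\ub)=\frac{\tau g_{ij}}{\gamma}\big(\theta_{z_iz_j}+\zeta_{iz_j}+\theta_{z_jz_i}+\zeta_{jz_i}\big).$$
All other entries are zero. Let $\overline\pr$ be the joint law obtained by generating $Y$ from $P(\ub)$ and running the design.

Call $\ub$ {\it good} if every coordinate is at most $2\sqrt{\log N}$ in absolute value. There are $O(N)$ coordinates, so $\ub$ is good with high probability. For good $\ub$ we have $|\psi_{ij}|\leq\eps/4$, and hence
\begin{equation}\label{sandwich}
(1-\eps)P^0_{ij}\leq P_{ij}(\ub)\leq e^{-\eps/4}P^0_{ij}.
\end{equation}
In particular $P(\ub)\in\Uc_N(P^0)$, so (L2) and \eqref{hyp} hold under $\overline\pr$.

We include the auxiliary randomness in the data. Given that randomness, a possible record of the design occurs exactly when $Y$ agrees with it on the observed pairs. Therefore the posterior density of $\ub$ is proportional to
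\begin{equation}\label{post}
e^{-|\ub|^2/2}\prod\nolimits_{\rm o}P_{ij}(\ub)^{Y_{ij}}\{1-P_{ij}(\ub)\}^{1-Y_{ij}}.
\end{equation}
For the same reason, given $\ub$ and the data, the unobserved $Y_{ij}$ are independent Bernoulli$(P_{ij}(\ub))$.

{\it Step 2: a data dependent direction.} Fix $\delta_0>0$. Let $\eb$ be the vector whose dummy coordinate is $\sqrt{\delta_0}$ and whose $\theta_{kl}$ and $\zeta_{il}$ coordinates are, respectively,
$$\frac{\gamma}{\tau\nu}\Big(\rho_l+\frac{\rho_k\rho_l}2\Big)\qquad\text{and}\qquad-\frac{\gamma}{\tau\nu}\big(\rho_l+\rho_{z_i}\rho_l\big)\mathbf 1(i\in\Sc).$$
Checking the three cases in the definition of $h$ gives $\psi_{ij}(\ub+t\eb)=\psi_{ij}(\ub)+tg_{ij}h_{ij}/\nu$. On the event \eqref{hyp}, $\eb$ has $O(Np)$ non-zero coordinates, so
$$|\eb|^2=\delta_0+O\Big(\frac{Np\,\gamma^2}{\tau^2\nu^2p^4}\Big)=\delta_0+O\Big(\frac1{\eps^2\ell_N}\Big)=\delta_0+o(1).$$
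Also $|g_{ij}h_{ij}|/\nu\leq C(Ndp^2)^{-1/2}$. Let $t_N=(Ndp^2)^{1/4}$. For good $\ub$ and $|t|\leq t_N$, we then have $P_{ij}(\ub+t\eb)=(1+o(1))P^0_{ij}$ uniformly. Call such points $\ub+t\eb$ {\it regular}. At regular points, $P_{ij}(1-P_{ij})=P^0_{ij}(1-P^0_{ij})+o(P^0_{ij})$.

{\it Step 3: the posterior along this direction.} Let $\Gc$ be generated by the data and the projection of $\ub$ orthogonal to $\eb$. Since $\eb$ is determined by the data, $\ub$ lies, given $\Gc$, on a known line $\{\ub_\perp+t\eb\}$. The conditional density $f$ of $t$ is proportional to \eqref{post} on this line. Therefore
$$-(\log f)''=|\eb|^2+\nu^{-2}\sum\nolimits_{\rm o}P_{ij}(1-P_{ij})g_{ij}^2h_{ij}^2 .$$
This is positive everywhere. By \eqref{hyp}, it equals $I_N+o(1)$ at regular points, where $I_N=\delta_0+J_1/\nu^2\in[\delta_0,C]$.

By Markov's inequality, there are $\Gc$-measurable events of probability $1-o(1)$ on which three things hold. First, \eqref{hyp} is true. Second, $\ub$ is good with conditional probability at least $1/2$. Third, the remainder in (L2) is $o(\nu)$ with conditional probability $1-o(1)$. Fix any sequence of realizations of $\Gc$ in these events. By Lemma \ref{lem-lc}, the line contains a good point $\ub_0$ such that $\ub=\ub_0+t\eb$, where the conditional law of $t$ is within $o(1)$ of $N(a_N,1/I_N)$ in total variation, and $a_N=O(1)$. In particular, $\ub$ is regular with conditional probability $1-o(1)$.

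{\it Step 4: the posterior of the target.} By (L2), $\Theta(Y)=\Psi(\ub)+X+o_P(\nu)$, where
$$\Psi(\ub)=\Theta(P(\ub))+\sum\nolimits_{\rm o}g_{ij}\{Y_{ij}-P_{ij}(\ub)\},\qquad X=\sum\nolimits_{\rm u}g_{ij}\{Y_{ij}-P_{ij}(\ub)\}.$$
Note that $\gamma^2\sum P^0_{ij}|h_{ij}|\leq C\nu^2$. So (L1) gives, at regular points,
$$\frac{d}{dt}\Psi(\ub_0+t\eb)=\frac1\nu\sum\big\{g_{ij}\mathbf 1(i,j\notin\Sc)+o(\gamma)\big\}P_{ij}(1-P_{ij})g_{ij}h_{ij}=\frac{J_2}{\nu}+o(\nu).$$
Given the data and a regular $\ub$, $X/\nu$ is a sum of independent centered terms, each bounded by $C\gamma/\nu=o(1)$. Its variance is $J_3/\nu^2+o(1)$. By the Lindeberg theorem, its law is within $o(1)$ of $N(0,J_3/\nu^2)$ in $d_{BL}$, uniformly over regular $\ub$. Hence, given $\Gc$ and after subtracting a constant, the law of $\Theta(Y)/\nu$ is within $o(1)$ of a centered normal law with bounded variance
$$\frac1{\nu^2}\Big(\frac{J_2^2}{J_1+\delta_0\nu^2}+J_3\Big)\geq\frac{2J_2-J_1+J_3}{\nu^2}-\delta_0\geq\frac V{\nu^2}-\delta_0-o(1).$$

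{\it Step 5: conclusion.} Every estimator $\check\Theta$ is $\Gc$-measurable. Among intervals of a given length, the centered one has the largest normal probability. Averaging over $\Gc$ and letting $\delta_0\downarrow0$, we obtain
\begin{equation}\label{bayes}
\overline\pr\big(|\check\Theta-\Theta(Y)|\leq x\nu\big)\leq\pr\big(V^{1/2}|Z|\leq x\nu\big)+o(1)\qquad\text{for every }x>0.
\end{equation}
This gives the first line of \eqref{lb}. Integrate the complementary probabilities against $2x\,dx$ over $[0,x_0]$, and then let $x_0\to\infty$. For any events $E_N$ with $\overline\pr(E_N)\to1$, this shows that $(\check\Theta-\Theta(Y))^2\mathbf 1(E_N)$ has mean at least $V-o(\nu^2)$ under $\overline\pr$. Taking $E_N=\{\ub\text{ is good}\}$ gives the second line of \eqref{lb}. For the last claim, let $E_N$ be the event that all degrees are at most $d$. By \eqref{sandwich} and the Chernoff bound, given a good $\ub$ it fails with probability at most $Ne^{-\eps^2d/C}\to0$.
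\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-eff}(b)]
Apply Proposition \ref{prop-lb} with $K=1$ and $\rho_1=r$. If $0\leq a_{ij}\leq C\gamma^2P^0_{ij}$, then
$$\Var\sum a_{ij}W_iW_j\leq C\gamma^4(Nd^2p^3+Ndp^2),\qquad \Var\sum a_{ij}(W_i+W_j)\leq C\gamma^4Nd^2.$$
So the sum of $a_{ij}$ over pairs of egos is within $o_P(p^2Nd\gamma^2)$ of its mean. The sums over pairs with one ego and with no ego are within $o_P(Nd\gamma^2)$ of their means. Now $r^4p^2+2r^2p(1-p)=(1-p)^2(r^2+2r)$. Thus, up to $o_P(\nu^2)$,
$$J_1=J_2=(1-p)^2(r^2+2r)\sum v_{ij},\qquad J_3=(1-p)^2\sum v_{ij}.$$
Since $(1-p)(1+r)=r$, we get $2J_2-J_1+J_3=r^2\sum v_{ij}+o_P(\nu^2)$. By Lemma \ref{lem-overlap}(b), this is $V_N(P^0)+o_P(\nu^2)$. The choice $a_{ij}=\gamma^2P^0_{ij}$ gives the second condition in \eqref{hyp}, and the first holds because $Np\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-sbm}]
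For $\beta>0$, take $q=(1+\max c_{k,l})N^{-\beta}$ and $d=Nq$. In both cases $M=N$, and \eqref{region} gives \ref{A2} and \ref{A3}. Inside a class with $c_{k,k}>0$, the quantities $P_{ij}(1-P_{ij})$ and $g^P_{ij}$ have exact orders $q$ and $\gamma$. Hence $V_N(P)$ and $S(P)$ have exact orders $\nu^2$ and $Nd\gamma$. The claims about $\wS$ follow from Theorems \ref{thm-clt} and \ref{thm-eff}(a).

Let $f(p)$ be the probability that a given copy of $H$ is observed. The HT estimator is the observed count divided by $f(p)$. Differentiating the Bernoulli likelihood in $p$ shows that the covariance of its error with $\sum_iW_i$ is $S(P)p(1-p)f'(p)/f(p)$. The function $pf'(p)/f(p)$ is continuous and positive on $(0,1)$, and has a positive limit at zero. By the Cauchy--Schwarz inequality, the mean squared error is at least $S(P)^2/(CNp)$. This is of order $pd\,\nu^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-minimax}]
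Place at least half of the nodes in groups of size $\lfloor M\rfloor$, with edge probability $q/2$ within groups and zero elsewhere. For this matrix, $V_N(P)\geq\nu^2/C$. Hence the maximum has exact order $\nu^2$. Both lower bounds follow from Proposition \ref{prop-lb}, applied as in the proof of Theorem \ref{thm-eff}(b) at a maximizer $P^0$.

For the upper bound, let $B^0$ be the least norm fit and put $\omega_{ij}=(g^{B^0}_{ij})^2$. Let $B$ minimize $\sum\omega_{ij}B_{ij}^2$ over $\Bc$. By Lemma \ref{lem-pilot}, $P\in\Bc$ with high probability. On this event $P$, $B$ and $B^0$ are within $o(d)$ of each other in operator norm. Replacing $g^P$ and $g^B$ by $g^{B^0}$ changes \eqref{sigma} by at most
$$Cp^{-2}\gamma\sum(P_{ij}+B_{ij})\big(|g^P_{ij}-g^{B^0}_{ij}|+|g^B_{ij}-g^{B^0}_{ij}|\big).$$
This is $o(\nu^2)$ by Lemma \ref{lem-count}(c) and the Cauchy--Schwarz inequality. Therefore
\begin{align*}
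\sigma_N^2&\leq r^2\sum\omega_{ij}\big\{P_{ij}(1-P_{ij})+(P_{ij}-B_{ij})^2\big\}+o(\nu^2)\\
&=r^2\sum\omega_{ij}\big\{B_{ij}(1-B_{ij})+(P_{ij}-B_{ij})-2B_{ij}(P_{ij}-B_{ij})\big\}+o(\nu^2).
\end{align*}
Since $\Bc$ is convex and contains $P$, the choice of $B$ gives $\sum\omega_{ij}B_{ij}(P_{ij}-B_{ij})\geq0$. By Lemma \ref{lem-count}(b) and \eqref{schur}, $|\sum\omega_{ij}(P_{ij}-B_{ij})|\leq C\gamma^2N\|P-B\|=o(Nd\gamma^2)$. Replacing $g^{B^0}$ by $g^B$ in the remaining term, we obtain $\sigma_N^2\leq V_N(B)+o(\nu^2)$. Now $B\in\Pc_N$, and $\sigma_N^2\leq C\nu^2$ always. Theorem \ref{thm-clt}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-design}]
(a) Use Proposition \ref{prop-lb} with the classes of $P^0$; their number is $O(N/d)=O(Np)$. Fix $\delta\in(0,1)$ and work on the event $|\Sc|\leq(1+\delta)Np$. Let $f_k$ be the sampled fraction of class $k$. Put
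$$\tilde f_k=\max(f_k,\delta p),\qquad \rho_k=1/\tilde f_k-1,\qquad \widetilde V=\sum\frac{v_{ij}}{\tilde f_{z_i}\tilde f_{z_j}}.$$
The probabilities $\tilde f_{z_i}/(1+2\delta)$ sum to at most $Np$. Hence $V_N^\star(P^0)\leq(1+2\delta)^2\widetilde V$.

We have $\sum_{\rm o}P^0_{ij}\leq2Npd$. So the observed pairs contribute $O(p\nu^2)$ to $\widetilde V$, which gives $J_2+J_3=\widetilde V-O(p\nu^2)$. Likewise, the pairs with exactly one ego contribute $O(p\nu^2)$ to $J_1$.

By symmetry, $v_{ij}$ depends only on $(z_i,z_j)$. At most a fraction $f_kf_l$ of the pairs with labels $k,l$ consist of two egos, and this is also true when $k=l$. Since $f_k\rho_k^2\leq1/\tilde f_k$, the pairs of egos contribute at most $\widetilde V$ to $J_1$. The same argument with $\gamma^2P^0_{ij}$ in place of $v_{ij}$ gives the second condition in \eqref{hyp}. Finally, $J_3=O(p^2\nu^2)$. Thus
$$2J_2-J_1+J_3\geq\widetilde V-O(p\nu^2)\geq(1+2\delta)^{-2}V_N^\star(P^0)-o(\nu^2).$$
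Equal probabilities show that $V_N^\star(P^0)=O(\nu^2)$. Apply the proposition and let $\delta\downarrow0$.

(b) The pilot has $o_P(Np)$ nodes, and the size of the second stage has conditional mean and variance at most $Np$. So the budget is met. Entrywise,
$$v(P)-v(B)=(P-B)(g^P)^2-(P^2-B^2)(g^P)^2+B(1-B)\{(g^P)^2-(g^B)^2\}.$$
Multiply by $r_ir_j$ and sum. Uniformly over $\pb\in[\kappa p,1]^N$, the three resulting sums are bounded in absolute value by $Cp^{-2}$ times, respectively,
$$\gamma^2N\|P-B\|,\qquad \gamma^2\sqrt{Nd}\,\|P-B\|_F,\qquad \gamma\sum B_{ij}|g^P_{ij}-g^B_{ij}|.$$
For the first bound, we use \eqref{schur} and the fact that $r_ir_j(g^P_{ij})^2$ has factor norm at most $C\gamma^2p^{-2}$. Since $P$ is approximately of low rank, Lemmas \ref{lem-count}(c) and \ref{lem-pilot} show that all three sums are $o_P(\nu^2)$. Also $v_{ij}(P)=v_{ij}(P^0)+o(\gamma^2P^0_{ij})$. Hence $\Vc(B,\cdot)$, $\Vc(P,\cdot)$ and $\Vc(P^0,\cdot)$ agree up to $o_P(\nu^2)$, uniformly on $[\kappa p,1]^N$.

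Take any $\pb$ that is feasible in \eqref{Vstar}, and put $\bar p_i=\kappa p+(1-\kappa)p_i$. This vector is feasible in part (b), and
$$\frac1{\bar p_i}\leq\frac1{1-\kappa}\Big(1+\min\Big\{\frac1{p_i}-1,\ \frac1{\kappa p}\Big\}\Big).$$
Therefore $\Vc(P^0,\bar\pb)\leq(1-\kappa)^{-2}\Vc(P^0,\pb)+O(p\nu^2)$, uniformly in $\pb$. Setting $p_i=1$ on the pilot can only decrease $\Vc(P,\cdot)$. Together with \eqref{excess}, this gives $\sigma_N^2\leq(1-\kappa)^{-2}V_N^\star(P^0)+o_P(\nu^2)$. Now apply Theorem \ref{thm-clt}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-cc}]
Here $\gamma_\wedge=d$, $\gamma_\triangle=dq$ and $0\leq\Gamma(P)\leq q$. Let $\gamma$ and $\nu$ refer to the triangle, so that $\nu=Nd^2\nu_\Gamma$. By Lemma \ref{lem-overlap}(b) and Theorem \ref{thm-clt}(b), both $S_\wedge(Y)$ and $\wS_\wedge$ equal $S_\wedge(P)(1+o_P(1))$. The same results show that $\Gamma_N$ and $\widetilde\Gamma_N$ equal $\Gamma(P)+o_P(q)$. Using \eqref{decomp},
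\begin{align*}
\wS_\wedge(\widetilde\Gamma_N-\Gamma_N)&=\wS_\triangle-S_\triangle(Y)-\Gamma_N\{\wS_\wedge-S_\wedge(Y)\}\\
&=-\sum\eta_i\eta_j\{\Delta_{\triangle,ij}-\Gamma(P)\Delta_{\wedge,ij}\}+o_P(\nu).
\end{align*}
The matrix $\Delta_\triangle-\Gamma(P)\Delta_\wedge$ is bounded entrywise by $C\gamma(Y+B)$ and satisfies \eqref{opsmall}. So Steps 2--4 of the proof of Theorem \ref{thm-clt} apply to it. By \eqref{excess} for both subgraphs, and the argument for \eqref{bern}, the resulting variance is $S_\wedge(P)^2V_\Gamma(P)+o_P(\nu^2)$. By the triangle inequality, replacing $\Gamma(P)$ by $\widetilde\Gamma_N$ changes the estimated standard deviation by $o_P(q)\,O_P(\nu/q)=o_P(\nu)$. This proves the two limit statements.

For the lower bound, take $P^0=P$, $\Theta=Nd^2\,\Gamma$ and $g=Nd^2g^P_\Gamma$. Condition (L1) follows from the quotient rule and Lemma \ref{lem-count}(a). For $A\in\Uc_N(P)$,
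$$\Gamma(Y)-\Gamma(A)=\frac{S_\triangle(Y)-S_\triangle(A)-\Gamma(A)\{S_\wedge(Y)-S_\wedge(A)\}}{S_\wedge(Y)}$$
whenever $S_\wedge(Y)>0$, so Lemma \ref{lem-overlap}(b) gives (L2). The calculation in the proof of Theorem \ref{thm-eff}(b) verifies \eqref{hyp} with $V=r^2\sum v_{ij}=(Nd^2)^2V_\Gamma(P)$.

In the SBM, $S_\wedge(P)$ and $\Gamma(P)$ have exact orders $Nd^2$ and $q$. The identity $\sum P_{ij}D_{ij}(P)=TS(P)$ gives $\sum P_{ij}g^P_{\Gamma,ij}=\Gamma(P)+o(q)$. Since the $P_{ij}$ are bounded away from one, the Cauchy--Schwarz inequality yields $V_\Gamma(P)\geq\nu_\Gamma^2/C$.
\end{proof}

\section{Results from other sources}

\begin{theorem}[Special case of Proposition 3.2 of \cite{dejong}]\label{thm-dj}
For each $N$, let $\eta_1,\ldots,\eta_N$ be independent centered variables with finite fourth moments. Let $X_{ij}=a_{ij}\eta_i\eta_j$ for a symmetric non-random matrix $(a_{ij})$, and let $\sigma^2=\Var\sum_{i<j}X_{ij}>0$. Suppose that the three sums over distinct indices
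$$\sum_{i,j}\E X_{ij}^4,\qquad\sum_{i,j,k}\E X_{ij}^2X_{ik}^2,\qquad\sum_{i,j,k,l}\E X_{ij}X_{jk}X_{kl}X_{li}$$
are $o(\sigma^4)$. Then $\sigma^{-1}\sum_{i<j}X_{ij}\darw N(0,1)$.
\end{theorem}

\begin{theorem}[Consequence of Theorem 1.6 of \cite{tropp}]\label{thm-tropp}
Let $X_k$ be finitely many independent centered $N\times N$ random matrices, with $N\geq2$ and $\|X_k\|\leq b$. Suppose that $\sum_k\E X_kX_k^\top$ and $\sum_k\E X_k^\top X_k$ have norm at most $a$. Then, for an absolute constant $C$, $\|\sum_kX_k\|\leq C(\sqrt{a\log N}+b\log N)$ with probability at least $1-1/N$.
\end{theorem}

\section{Supplementary lemmas}

We use the following elementary bound. Attach a matrix from $\Pc_N$ to each of the $e$ edges of a multigraph. Fix the images in $[N]$ of some vertices, at least one in each component, and leave $k$ vertices free. Then
\begin{equation}\label{tree}
\sum_{\text{images of the free vertices}}\ \prod_{\text{edges}}(\text{matrix entry})\leq M^kq^e.
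\end{equation}
To see this, take a spanning forest rooted at the fixed vertices. Bound the factors outside the forest by $q$. Then sum out the leaves one at a time, each at cost $d=Mq$.

Say that a matrix $G$ has {\it factor norm} at most $c$ if $G_{ij}=\langle x_i,y_j\rangle$ for vectors with $|x_i|^2,|y_j|^2\leq c$. Direct sums and tensor products show that these bounds add under sums and multiply under entrywise products. For such a $G$, any matrix $X$ and any vectors $a,b$, the Cauchy--Schwarz inequality gives
$$|a^\top(X\circ G)b|=\Big|\sum_m\sum_{i,j}a_ix_{im}X_{ij}b_jy_{jm}\Big|\leq\|X\|\Big(\sum_ia_i^2|x_i|^2\Big)^{1/2}\Big(\sum_jb_j^2|y_j|^2\Big)^{1/2}.$$
Hence
\begin{equation}\label{schur}
\|X\circ G\|\leq c\|X\|,\qquad\Big|\sum_{i,j}X_{ij}G_{ij}\Big|\leq cN\|X\|.
\end{equation}

\begin{lemma}\label{lem-count}
Let $A,B,P\in\Pc_N$.
\begin{enumerate}
\item[(a)] $0\leq g^A_{ij}\leq2T\gamma$, and $0\leq g^A_{ij}-D_{ij}(A)\leq C\gamma/M$ for $i\neq j$.
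\item[(b)] $g^A$ has factor norm at most $2T\gamma$.
\item[(c)] $\sum_{i,j}A_{ij}(g^P_{ij}-g^B_{ij})^2\leq CN\gamma^2\|P-B\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{tree}, because identifying two vertices removes one free vertex.

For the other parts, let $F$ be a connected simple graph with $k$ vertices, $e$ edges and a marked edge $\{a,b\}$. Attach matrices from $\Pc_N$ to the unmarked edges. Let $G_{ij}$ be the sum of their products over all maps with $a\mapsto i$ and $b\mapsto j$. We claim that $G$ has factor norm at most $M^{k-2}q^{e-1}$.

Divide each matrix by $q$, so that entries are at most one and row sums at most $M$. Now $G$ is an entrywise product over the components $F'$ of $F-\{a,b\}$. Let $F'$ have $k'$ vertices. If $F'$ is joined to only one of $a$ and $b$, its factor depends on one index and is at most $M^{k'}$. Otherwise its factor is $\sum_m\omega(m)\phi_i(m)\phi'_j(m)$. Here $m$ runs over the images of $F'$, and $\omega,\phi_i,\phi'_j\in[0,1]$ are the products over the edges inside $F'$, to $a$ and to $b$. By \eqref{tree},
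$$\sum_m\omega(m)\phi_i(m)^2\leq\sum_m\omega(m)\phi_i(m)\leq M^{k'},$$
and the same holds for $\phi'_j$. In both cases the factor norm is at most $M^{k'}$, which proves the claim.

Taking $F=H$ gives (b). For (c), write the sum as
$$\sum_{i,j}A_{ij}(g^P_{ij}-g^B_{ij})g^P_{ij}-\sum_{i,j}A_{ij}(g^P_{ij}-g^B_{ij})g^B_{ij},$$
and expand $g^P-g^B$ by changing one edge at a time. This gives a bounded number of sums, each over the maps of a graph formed by gluing two copies of $H$ along an edge. That graph is connected and simple, with $2R-2$ vertices and $2T-1$ edges. One edge carries $P-B$, and the others carry matrices from $\Pc_N$. By the claim and \eqref{schur}, each sum is at most $NM^{2R-4}q^{2T-2}\|P-B\|=N\gamma^2\|P-B\|$ in absolute value.
\end{proof}

\begin{lemma}\label{lem-overlap}
Assume \ref{A1}--\ref{A3}. Let $O_t$ be the sum of $\E\,Y(\sbb)Y(\sbb')$ over all $\sbb,\sbb'\in[N]_R$ that share exactly $t$ nodes.
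\begin{enumerate}
\item[(a)] $\sum_{t=3}^Rp^{2-t}O_t=o(Nd\gamma^2)$.
\item[(b)] $\E\{S(Y)-S(P)-\sum g^P_{ij}(Y_{ij}-P_{ij})\}^2=o(Nd\gamma^2)$. Hence $\Var_PS(Y)=\sum v_{ij}(P)+o(Nd\gamma^2)$.
\item[(c)] $\E\sum Y_{ij}(D_{ij}(Y)-g^P_{ij})^2=o(Nd\gamma^2)$, and the same holds with $\widehat D_{ij}$ in place of $D_{ij}(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The union of two copies of $H$ sharing $t\geq1$ nodes is connected. It has $2R-t$ vertices and at least $2T-m(t:H)$ edges. There are finitely many overlap patterns, so \eqref{tree} gives
$$O_t\leq CNM^{2R-t-1}q^{2T-m(t:H)}=CNd\gamma^2M^{2-t}q^{1-m(t:H)}.$$
Now (a) follows from \ref{A3}.

By Lemma \ref{lem-count}(a), we may replace $g^P_{ij}$ by $D_{ij}(P)$ in (b) and (c). Expand each $Y(\sbb)$ in products of the centered variables $Y_{ij}-P_{ij}$. The remainder in (b) consists of the terms of degree at least two. Distinct products are orthogonal, and all coefficients are non-negative. So the covariance of the remainders of $Y(\sbb)$ and $Y(\sbb')$ lies between zero and $\E\,Y(\sbb)Y(\sbb')$. It vanishes unless the two copies share two edges, and hence three nodes. Thus (b) follows from (a).

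The variable $D_{ij}(Y)$ is independent of $Y_{ij}$ and has mean $D_{ij}(P)$. Two of its terms are independent unless they share a node other than $i$ and $j$. Hence $\sum P_{ij}\Var D_{ij}(Y)\leq T\sum_{t\geq3}O_t$. Similarly, given $\Fc_1$, $\widehat D_{ij}$ has mean $D_{ij}(Y)$. The weights of two of its terms sharing $t$ nodes have covariance zero if $t=2$, and at most $Cp^{2-t}$ if $t\geq3$. So
$$\E\sum Y_{ij}(\widehat D_{ij}-D_{ij}(Y))^2\leq C\sum_{t\geq3}p^{2-t}O_t.$$
Now (c) follows from (a).
\end{proof}

\begin{lemma}\label{lem-pilot}
Assume \ref{A1} and \ref{A2}, and use version (II). With high probability $P\in\Bc$. Moreover, $\|P-B\|$ and $\|Y-B\|$ are $o_P(d)$. If $P$ is approximately of low rank and $B$ is the least norm fit, then $\|P-B\|_F^2=o_P(Nd)$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm-tropp} to $Y-P$, written as a sum over pairs, with $a=d$ and $b=1$. It gives $\|Y-P\|\leq C\sqrt{d\log N}\leq Cd\,\ell_N^{-1/2}$ with high probability.

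Now condition on a network $Y$ with degrees at most $2d$. For $k=1,2$, let $X_k$ be the diagonal matrix with entries $\mathbf 1(i\in\Sc_k)/p_*$, so that $Q=YX_1YX_2Y$. Let $A$ be symmetric and independent of $X_k$, with entries in $[0,1]$ and row sums at most $2d$. In terms of the columns $Y_i$ and $A_i$,
$$Y(X_k-I)A=\sum_i\{(X_k)_{ii}-1\}Y_iA_i^\top .$$
We have $|Y_i|^2,|A_i|^2\leq2d$ and $\|Y\|,\|A\|\leq2d$. So Theorem \ref{thm-tropp} applies with $b=2d/p_*$ and $a=8d^3/p_*$. Since $p_*d/\log N=\ell_N^{1/2}$, with high probability
\begin{equation}\label{sketch}
\|Y(X_k-I)A\|\leq Cd^2\ell_N^{-1/4}.
\end{equation}
By the Chernoff bound, all row sums of $YX_2$ are at most $4d$ with high probability. In that case, $A=YX_2Y/(4d)$ is an admissible choice for $k=1$. The matrix $Y$ is admissible for $k=2$. Since
$$Q-Y^3=4d\,Y(X_1-I)A+Y\cdot Y(X_2-I)Y,$$
two applications of \eqref{sketch} give $\|\widehat P^3-Y^3\|\leq\|Q-Y^3\|\leq Cd^3\ell_N^{-1/4}$.

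Let $x$ be a unit eigenvector of $G=\widehat P-Y$ whose eigenvalue $\mu$ satisfies $|\mu|=\|G\|$. Put $a=|\widehat Px|$ and $b=|Yx|$, so that $a+b\geq|\mu|$. From $\widehat P^3-Y^3=\widehat P^2G+\widehat PGY+GY^2$, we get
$$|x^\top(\widehat P^3-Y^3)x|\geq|\mu|(a^2+b^2-ab)\geq|\mu|(a+b)^2/4\geq|\mu|^3/4.$$
Thus $\|\widehat P-Y\|\leq Cd\,\ell_N^{-1/12}$ with high probability. This proves that $P\in\Bc$ with high probability, and the two operator norm bounds follow.

Finally, if $P\in\Bc$ and $B$ is the least norm fit, then $\langle B,P-B\rangle\geq0$ in the Frobenius inner product. With $A_N$ as in the definition of approximate low rank,
$$\|P-B\|_F^2\leq\langle P,P-B\rangle\leq\|A_N\|_*\|P-B\|+\|P-A_N\|_F\|P-B\|_F.$$
Matrices in $\Pc_N$ have squared Frobenius norm at most $Nd$. So $\|A_N\|_*\leq(\operatorname{rank}A_N)^{1/2}\|A_N\|_F=O(N)$, and the right side is at most $(2\sqrt\delta+o_P(1))Nd$. Since $\delta$ is arbitrary, the last claim follows.
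\end{proof}

\begin{lemma}\label{lem-lc}
Let $f_N$ be positive, twice continuously differentiable, log-concave densities on $\mathbb R$. Let $I_N$ lie in a compact subset of $(0,\infty)$, and let $t_N\to\infty$. Suppose that the sets $G_N$ have $f_N$-mass at least $1/2$, and that $(\log f_N)''(y+t)=-I_N+o(1)$ uniformly over $y\in G_N$ and $|t|\leq t_N$. Then there are $y_N\in G_N$ and bounded $a_N$ such that $f_N(y_N+\cdot)$ is within $o(1)$ of $N(a_N,1/I_N)$ in total variation.
\end{lemma}

\begin{proof}
If $y\in G_N$ and $|(\log f_N)'(y)|>m$, Taylor's formula gives $f_N(y+1)+f_N(y-1)\geq e^{m-C}f_N(y)$. So these points have mass at most $2e^{C-m}$, which is less than $1/2$ for a large constant $m$. Choose $y_N\in G_N$ such that $b_N=(\log f_N)'(y_N)$ satisfies $|b_N|\leq m$. Put $a_N=b_N/I_N$.

Take any subsequence along which $(b_N,I_N)\to(b,I)$. The concave functions $\phi_N(t)=\log\{f_N(y_N+t)/f_N(y_N)\}$ converge locally uniformly to $bt-It^2/2$. Choose $t_0>0$ such that this limit is below $-2$ at $\pm t_0$. By concavity, $\phi_N(t)\leq-|t|/t_0$ for $|t|\geq t_0$ and large $N$. Dominated convergence gives $e^{\phi_N}\to e^{bt-It^2/2}$ in $L^1$. Normalizing proves the lemma.
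\end{proof}

\section{Variance expressions for the edge, the wedge and the triangle}\label{app-E}

Let $d_i=\sum_jP_{ij}$. For the edge, the wedge and the triangle, $g^P_{ij}$ equals $2$, $2(d_i+d_j)$ and $6\sum_kP_{ik}P_{kj}$, respectively. Consider an SBM as in Corollary \ref{cor-sbm}, with class proportions $\lambda_k$ and edge probabilities $\pi_{kl}$. Put $\mu_k=\sum_l\lambda_l\pi_{kl}$ and $\varphi_{kl}=\sum_m\lambda_m\pi_{km}\pi_{ml}$. The efficient variance for $N^{-R}S_N(H)$ is asymptotic to
$$\frac{(1-p)^2}{2N^2p^2}\sum_{k,l}\lambda_k\lambda_l\,\pi_{kl}(1-\pi_{kl})\,\bar g_{kl}^{\,2},$$
where $\bar g_{kl}$ equals $2$, $2(\mu_k+\mu_l)$ and $6\varphi_{kl}$ in the three cases. For $\Gamma_N$, the same formula holds with
$$\bar g_{kl}=\frac{6\varphi_{kl}-2\Gamma(P)(\mu_k+\mu_l)}{\sum_m\lambda_m\mu_m^2}.$$

\end{document}
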